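# Stability, Duality Gaps, and the Size of Linear Classes of Mathematical Programs

Claude

*Autonomous unpublished manuscript*

This paper studies programs on a compact domain whose objective and constraints are drawn from a linear space of continuous functions. It shows that all such programs with $k$ inequality constraints have optimal values that are continuous at strictly feasible right-hand sides if and only if none of them has a Lagrangian duality gap. A corresponding equivalence holds for $k$ equations when the domain is connected and the space has dimension greater than $k$ modulo constants. It then bounds this dimension. A stable class of $C^2$ functions of $n\geqq k$ variables that separates points and contains local coordinates has dimension at most $n(n+k+2)/2k$. The bound is attained exactly when $k=n$, when $k$ is 1, 2, or 4 and divides $n$, and when $(n,k)=(16,8)$. For continuous classes that separate the points of a compact subset of $E^n$, the bound is $n+1$ if $2k\geqq n$, and there is no bound if $2k<n$.

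LET $X$ be a nonempty compact metric space, for instance a box in $E^n$, and consider the two programs

$$P:\ \text{Maximize } f(x):\ g(x)\leqq b,\ x\in X,\qquad\qquad P':\ \text{Maximize } f(x):\ h(x)=e,\ x\in X,$$

in which $f:X\to E^1$ and $g,h:X\to E^k$ are continuous and $k\geqq1$. Write $S_b=\{x:g(x)\leqq b\}$, $I_b=\{x:g(x)<b\}$, and $T_e=\{x:h(x)=e\}$. The optimal values are $f_{\sup}(b)$ and $f_{\rm eq}(e)$, with the value $-\infty$ for an infeasible program. Both are upper semicontinuous, since $X$ is compact. A sequence $e^j\to e$ is *feasible* if every $T_{e^j}$ is nonempty.

EVANS AND GOULD [11] showed that, when $I_b\neq\emptyset$, lower semicontinuity (*lsc*) of the feasible region amounts to the closure property ${\rm cl}\,I_b=S_b$. GREENBERG AND PIERSKALLA [14] looked for classes of functions in which stability is automatic. For several equations they needed a severe restriction, explicit quasimonotonicity, to obtain *lsc* of $T$ relative to feasible sequences. Later work shows that semialgebraic programs are stable at most right-hand sides [6, 8]. Our question is the converse of the one in reference 14: what must a class be like if all of its programs are stable?

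By a *class* we mean a linear space $H$ of continuous functions on $X$ that contains the constants. Its *size* is $N(H)=\dim H-1$, which may be infinite. We call $H$ *stable of order $k$* if, for all $f\in H$ and $g\in H^k$, the function $f_{\sup}$ is continuous at every $b$ with $I_b\neq\emptyset$. The closure property at such $b$ implies this, because each point of $I_b$ stays feasible when $b$ moves slightly.

The Lagrangian dual values are

$$f^*_{\sup}(b)=\inf_{y\geqq0}\max_{x\in X}\{f(x)-y\cdot[g(x)-b]\},\qquad f^*_{\rm eq}(e)=\inf_{y}\max_{x\in X}\{f(x)-y\cdot[h(x)-e]\}.$$

A program has *no gap* if its optimal value equals its dual value at every right-hand side, feasible or not. By the minimax theorem,

$$f^*_{\rm eq}(e)=\max\{s:(e,s)\in{\rm conv}\,(h,f)(X)\},\qquad f^*_{\sup}(b)=\max_{e\leqq b}f^*_{\rm eq}(e)\quad\text{when } h=g. \tag{1}$$

Thus $P'$ has no gap exactly when $f_{\rm eq}$ is concave. Finally, $\Omega(L)$ denotes the set of maximizers of $L$ on $X$. For a finite list $\Phi$ of members of $H$ we write $M=\Phi(X)$ and $K={\rm conv}\,M$.

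The sections that follow (1) identify stability with the absence of gaps, (2) do the same for equality constraints, (3) bound the size of smooth stable classes, and (4) treat the size of continuous ones. Proofs are collected in the appendix.

## INEQUALITY CONSTRAINTS

A PROGRAM with no gap has a concave optimal value, which is therefore continuous inside its domain. For a single program the converse is false. For a class it is true.

THEOREM 1. *For any class $H$ the following are equivalent.*

(a) *$H$ is stable of order $k$.*

(b) *For all $L\in H$ and $h\in H^k$, the set $h(\Omega(L))$ is convex.*

(c) *No program $P'$ with $f\in H$ and $h\in H^k$ has a gap.*

(d) *No program $P$ with $f\in H$ and $g\in H^k$ has a gap.*

(e) *For every finite list $\Phi$ from $H$, each face of $K$ of dimension at most $k$ lies in $M$.*

*If one list $\Phi$, together with the constants, spans $H$, it suffices to check* (e) *for that list.*

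The relations among (b)–(e) are standard convex analysis; for (e) compare DUBINS [9]. The point of the theorem is that (a) implies them. For $k=1$ our proof is close to the tilting argument by which the top-sets of tight immersions are studied (*see* KUIPER [17]). By (b), stability of order $k$ implies stability of every lower order.

Taking for $H$ the span of the data of one program and the constants, we obtain at once:

COROLLARY 1.1. *If $P$ or $P'$ has a gap, then there is a program with $k$ inequalities, whose objective and constraints are linear combinations of the given data, and whose optimal value is discontinuous at a strictly feasible right-hand side.*

*Example.* On $X=[0,1]$, maximize $x^2$ subject to $x\leqq b$. For $0<b<1$ the closure property holds, the value is $b^2$, and the dual value is $b$. Now maximize $-x$ subject to $x/2-x^2\leqq b$. Here $I_0\neq\emptyset$, but the value jumps from $-\tfrac12$ to $0$ as $b$ increases to $0$.

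Theorem 1 also turns a local test for stability into a test for duality.

COROLLARY 1.2. *Let $X$ be a compact $C^2$ manifold without boundary, and let $H$ consist of $C^2$ functions. Suppose that every critical point of every member of $H$ either is a global minimizer or has a Hessian with at least $k$ negative eigenvalues. Then ${\rm cl}\,I_b=S_b$ whenever $g\in H^k$ and $I_b\neq\emptyset$. Hence no program $P$ or $P'$ from $H$ with $k$ constraints has a gap.*

The Rayleigh quotients of real, complex, and quaternionic Hermitian matrices, regarded as functions on projective space, pass this test with $k=1$, $2$, and $4$. Indeed, an eigenvector with a smaller eigenvalue supplies $k$ real directions of descent. We thus recover known duality theorems of S-lemma type [3, 7, 20]. Second-order conditions of the kind given by ARUTYUNOV [2], applied directly to $P$, would call for $k+1$ negative eigenvalues. The passage through stability saves one eigenvalue, and these examples need that saving.

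## EQUALITY CONSTRAINTS

WITH EQUATIONS, nearby right-hand sides may be infeasible, and the notion of stability in reference 14 disregards them. This weak requirement still forces the absence of gaps. In particular, it forces the set of feasible right-hand sides to be convex.

THEOREM 2. *Let $X$ be connected and let $N(H)>k$. Then the conditions of Theorem 1 are equivalent to:*

(f) *For all $f\in H$ and $h\in H^k$, the function $f_{\rm eq}$ is continuous relative to feasible sequences at every feasible $e$ in the relative interior of ${\rm conv}\,h(X)$.*

*In particular, if $T$ is lsc relative to feasible sequences for every $h\in H^k$ and every feasible $e$, then no program $P$ or $P'$ from $H$ with $k$ constraints has a gap.*

Neither hypothesis can be dropped. On a finite set $X$ every class satisfies (f), while (b) fails as soon as $H$ has a nonconstant member. The affine functions on a circle in $E^2$ satisfy (f) with $k=2=N(H)$, and (b) fails for $L=0$.

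## SMOOTH STABLE CLASSES

WE NEXT ask how large a stable class can be. By Theorem 1, this is also the question of how far the S-lemma can be extended by admitting other functions and other domains.

Call $H$ *smooth in $n$ variables* if it separates the points of $X$, and if each point has a neighborhood on which all members of $H$ are $C^2$ functions of the same $n$ members of $H$. Any class of $C^2$ functions that contains the coordinates, restricted to an arbitrary compact $X\subset E^n$, is of this kind. So is the class of affine functions on a compact $n$-dimensional $C^2$ submanifold of a Euclidean space.

THEOREM 3. *Let $H$ be smooth in $n$ variables and stable of order $k\leqq n$, and let $p=\lfloor n/k\rfloor$. Then*

$$N(H)\ \leqq\ p(n+1)-\frac{kp(p-1)}2\ \leqq\ \frac{n(n+k+2)}{2k}.$$

THEOREM 4. *Let $k\leqq n$. A class that is smooth in $n$ variables, stable of order $k$, and of size $n(n+k+2)/2k$ exists if and only if* (1) *$k=n$, or* (2) *$k$ is $1$, $2$, or $4$ and divides $n$, or* (3) *$k=8$ and $n=16$.*

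The examples are the affine functions on a sphere, the three families of Rayleigh quotients, and their analog on the octonionic projective plane. Their convexity properties are known (*see* FAYBUSOVICH [13]). Theorem 3 shows that no smooth class, on any compact domain, is larger for the same $n$ and $k$. For instance, adjoining any new $C^2$ function to the complex Rayleigh quotients creates both a gap and a discontinuity among the programs with two constraints.

The closest earlier result is Kuiper's bound $n(n+3)/2$ for the dimension spanned by a tightly immersed closed $n$-manifold [17], which corresponds to $k=1$. The idea of examining the space of Hessians at an extreme point is his. He also encountered the numbers 1, 2, 4, 8 for highly connected manifolds of dimension $2k$. The expression $n(n+k+2)/2k$ occurs in the bound of ZAK [22] for smooth complex projective varieties of secant defect $k$. Our proof uses neither result, and it needs no algebraic structure and no regularity of the set $X$.

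Two questions remain open here. We have not determined the largest size for all the other pairs $(n,k)$. Nor have we shown that the extremal classes with $n>k$ are essentially unique, as LITTLE AND POHL [18] did for smooth tight immersions.

Both theorems rest on a lemma about matrices. For fixed $k$, put $q(d)=0$ for $d<k$, $q(d)=1$ for $k\leqq d<2k$, and $q(d)=1+(d-k)+q(d-k)$ for $d\geqq2k$.

LEMMA. *Let $V$ be a linear space of symmetric $d\times d$ matrices. Suppose that the least eigenvalue of each member, whenever it is negative, has multiplicity at least $k$. Then $\dim V\leqq q(d)$. If equality holds and $d=pk$ with $p\geqq2$, then $k\in\{1,2,4,8\}$. If moreover $p\geqq3$, then $k\in\{1,2,4\}$.*

## CONTINUOUS STABLE CLASSES

WITHOUT derivatives, the size of a stable class changes abruptly when the number of constraints reaches half the number of variables.

THEOREM 5. (a) *Let $X\subset E^n$, and let $H$ separate points and be stable of order $k$. If $2k\geqq n$, then $N(H)\leqq n+1$.*

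(b) *If $2k<n$, then for every $N\geqq n$ there are an $n$-dimensional convex polytope $X\subset E^n$ and a class of size $N$ on it that contains the coordinates and is stable of order $k$.*

When $H$ is spanned by a list $\Phi$ for which $K$ is a polytope, part (a) reduces, through Theorem 1(e), to the van Kampen–Flores theorem for skeletons of polytopes (*see* GRÜNBAUM [15], Chapter 11). Our proof combines the Borsuk–Ulam argument of BAJMÓCZY AND BÁRÁNY [4], the use of a distance function as an extra coordinate [5], and an estimate of ANDERSON AND KLEE [1].

We can now say how much room there is for a linear class with the property that Greenberg and Pierskalla sought for equations.

COROLLARY 5.1. *Let $X\subset E^n$ be connected and have interior points, and let $H$ contain the coordinates. Suppose that $T$ is lsc relative to feasible sequences for every $h\in H^k$ and every feasible $e$. If $n/2\leqq k\leqq n$, then $H$ is spanned by the affine functions and at most one other function. If $k=n$, every member of $H$ is affine.*

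The extra function does occur for $k=n-1$. Take the unit ball and the function $|x|^2$. After row operations, at most one equation is nonlinear. The solution sets are then balls, or caps of spheres lying in flats of dimension at least two, and they vary continuously as long as they are nonempty.

## APPENDIX

**Proof of Theorem 1.** (a) *implies* (b). Suppose that $a,a'\in\Omega(L)$ and that some point between $h(a)$ and $h(a')$ is not in $h(\Omega(L))$. An invertible affine change of $h$ keeps its components in $H$. We may therefore assume that the missing point is $0$, that $h=(t,w_1,\dots,w_{k-1})$, that each $w_i$ vanishes at $a$ and $a'$, and that $t(a)<0<t(a')$.

Put $z=L-\max L\leqq0$ and $D=\max|t|$. By compactness there is an $r>0$ such that no point of $X$ has $|t|$, $|z|$, and all $|w_i|$ at most $r$. Let $w_k=-(w_1+\dots+w_{k-1})$, which is $0$ if $k=1$, and let $\epsilon=r/2kD$. For $0\leqq\beta\leqq\epsilon D$ consider

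$$\text{Maximize } -t:\quad w_i-z-\epsilon t\leqq\beta\qquad(i=1,\dots,k).$$

The point $a'$ is strictly feasible for every such $\beta$. A feasible point has $w_i\leqq2\epsilon D$ for all $i$, and hence $|w_i|\leqq r$, since the $w_i$ sum to zero. Adding the constraints gives $-z\leqq\epsilon t+\beta\leqq r$. Thus every feasible point has $|t|>r$, and the optimal value is never zero.

For $\beta=0$, feasible points satisfy $\epsilon t\geqq-z\geqq0$, so the value is negative. For $\beta=\epsilon D$ the point $a$ is feasible, so the value is positive. The value is therefore discontinuous at some $\beta$, contrary to (a).

(b) *implies* (c). By (1), $f^*_{\rm eq}$ is concave, is at least $f_{\rm eq}$, and is finite exactly on $B={\rm conv}\,h(X)$. At a point $e$ of the relative interior of $B$ it has a supergradient $y$. Put $L=f-y\cdot h$. Then $(e,f^*_{\rm eq}(e))$ is a convex combination of points $(h(x),f(x))$ with $x\in\Omega(L)$. By (b), $e=h(x)$ for one $x\in\Omega(L)$, and $f(x)=\max L+y\cdot e=f^*_{\rm eq}(e)$.

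For any other $e\in B$, let $e^j\to e$ along a segment from the relative interior. Upper semicontinuity and concavity give $f_{\rm eq}(e)\geqq\limsup f^*_{\rm eq}(e^j)\geqq f^*_{\rm eq}(e)$.

(c) *implies* (d), by (1) and the identity $f_{\sup}(b)=\max_{e\leqq b}f_{\rm eq}(e)$.

(d) *implies* (a), since $f_{\sup}$ is then concave, and it is finite near $b$ when $I_b\neq\emptyset$.

(c) *implies* (e). Let $u$ lie in a face $F$ of dimension at most $k$. Choose a linear map into $E^k$ that is one-to-one on $F$, and let $A$ be its fiber through $u$. Then $u$ is an extreme point of $K\cap A$. By (c) and (1), every linear function has the same maximum on $M\cap A$ as on $K\cap A$. Hence $K\cap A={\rm conv}(M\cap A)$, and $u\in M$.

(e) *implies* (c). Take any $\Phi$ of which $f$ and $h$ are affine functions. If $f^*_{\rm eq}(e)$ is finite, it is the value of $f$ at an extreme point $u$ of $K\cap\{h=e\}$. The face of $K$ that has $u$ in its relative interior has dimension at most $k$, since otherwise it would contain a segment centered at $u$ on which $h$ is constant. Thus $u\in M$. This also proves the last sentence of the theorem.

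**Proof of Corollary 1.2.** Suppose $I_b\neq\emptyset$ and $\bar x\in S_b\setminus{\rm cl}\,I_b$. Take a chart in which $\bar x=0$, and a closed ball about $0$ on which $\max_i(g_i-b_i)\geqq0$. Let $x^s$ minimize, on this ball, the function

$$s^{-1}\log\sum\nolimits_i\exp\{s[g_i(x)-b_i]\}+|x|^4 .$$

This function is at least $|x|^4$, and its value at $0$ is at most $s^{-1}\log k$. Hence $x^s\to0$ as $s\to\infty$.

Let $y^s$ be the probability vector proportional to the exponentials at $x^s$. The first- and second-order conditions say that $\sum y_i^s\nabla g_i(x^s)\to0$ and that $\sum y_i^s\nabla^2g_i(x^s)+R_s+o(1)$ is positive semidefinite. Here $R_s$ is $s$ times the covariance matrix of the $k$ gradients under $y^s$, so its rank is at most $k-1$.

Let $y$ be a limit point of $y^s$. Then $\bar x$ is a critical point of $y\cdot g$ with at most $k-1$ negative eigenvalues, and so it is a global minimizer. Also $y_i=0$ if $g_i(\bar x)<b_i$, so the minimum is $y\cdot b$. But $y\cdot g<y\cdot b$ on $I_b$, a contradiction. Theorem 1 gives the last assertion.

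**Proof of Theorem 2.** Condition (c) implies (f) by concavity, and *lsc* of $T$ implies (f) because $f$ is continuous. Now assume (f). We shall prove:

$$\text{If }\Phi\in H^{k+1}\text{ and }K\text{ has interior points in }E^{k+1},\text{ then }\partial K\subset M. \tag{2}$$

This yields (b). Indeed, since $N(H)>k$, any given $L$ and $h$ are affine functions of such a $\Phi$. If $L$ is not constant, $\Phi(\Omega(L))$ is a face of $K$ by (2), so its image under $h$ is convex. If $L$ is constant, note that every fiber of $h$ that meets $K$ also meets $\partial K$. Then $h(X)$ is the image of $K$, which is convex.

We prove (2) by induction on $k$. Every face of $K$ of dimension less than $k$ lies in $M$. For $k=1$ these faces are extreme points. For $k\geqq2$, appending the equation $0=0$ shows that (f) holds for $k-1$, and the induction hypothesis and Theorem 1(e) apply. Call the $k$-dimensional faces facets, and let $\Sigma$ be $\partial K$ with the relative interiors of the facets removed. These relative interiors are open in $\partial K$, so $\Sigma$ is a compact subset of $M$.

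Suppose (2) fails. Then some point in the relative interior of a facet $F$ is not in $M$. Choose a linear function $\ell$ whose maximum on $F$ is attained at a single point $\bar u$. Take affine coordinates $(t,w,z)\in E^1\times E^{k-1}\times E^1$ in which the missing point is the origin and

$$K\subset\{z\leqq0\},\qquad F=K\cap\{z=0\},\qquad \bar u=(1,0,0).$$

Choose $r>0$ so that the cube $R=[-r,r]^{k+1}$ misses $M$, the set $R\cap\{z=0\}$ lies in the relative interior of $F$, and $R\cap\{z<0\}$ lies in the interior of $K$. Let $D=\max_K|t|\geqq1$. For $0<\epsilon\leqq r/4D$ consider

$$\text{Maximize } -t:\quad h=(w,\ z+\epsilon t)=(\omega,\eta).$$

*Step 1. For small $\epsilon$ there is a connected set $\Gamma$ of feasible right-hand sides, all with $|\omega_i|\leqq r$ and $|\eta|\leqq r/2$, that contains $h(\bar u)=(0,\epsilon)$ and a point with $\eta<-\epsilon D$.*

If $k=1$, then $h(X)$ is an interval because $X$ is connected. Since $M$ has a point with $z<0$, we may take $\Gamma=[-2\epsilon D,\epsilon]$ for small $\epsilon$.

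Let $k\geqq2$. For $0<\theta\leqq\pi$, let $C_\theta$ be the intersection of $\Sigma$ with the face of $K$ on which $z\cos\theta+\ell\sin\theta$ is greatest, and let $C_0=\{\bar u\}$. Each $C_\theta$ is either a face or the relative boundary of a facet. It is therefore nonempty, compact, and, since $k\geqq2$, connected.

The mapping $\theta\mapsto C_\theta$ has a closed graph. This is clear for $\theta>0$. For $0<\theta<\pi/2$, the points of $C_\theta$ satisfy $\ell\geqq\ell(\bar u)$. Their limit points as $\theta\to0$ lie in $F$ and so equal $\bar u$. It follows that the union of the $C_\theta$ is compact and connected.

This union meets $F$ only at $\bar u$. Indeed, $C_\pi$ misses $F$, and for $0<\theta<\pi$ a point of $C_\theta\cap F$ maximizes $\ell$ on $F$. Now a compact connected metric space with more than one point contains, through each of its points, arbitrarily small connected sets with more than one point (reference 19, Chapter V). So there is a connected set $C\subset M$, within distance $r/4$ of $\bar u$, that contains $\bar u$ and a point $u'$ with $z(u')<0$. If $2\epsilon D<|z(u')|$, then $\Gamma=h(C)$ has the required properties.

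*Step 2. The set $\Gamma^+=\{e\in\Gamma:f_{\rm eq}(e)>0\}$ is open and closed in $\Gamma$, and it omits $(0,\epsilon)$.*

For $e\in\Gamma$, every feasible point has $|w_i|\leqq r$ and $|z|\leqq r/2+\epsilon D\leqq r$, and hence $|t|>r$. Thus $\Gamma^+=\{e\in\Gamma:f_{\rm eq}(e)\geqq r\}$, which is closed.

If $e=(\omega,\eta)\in\Gamma^+$, some feasible point has $t<0$, and so $\eta<0$. In particular $e\neq(0,\epsilon)$. Moreover, $e$ is the image under $h$ of the interior point $(0,\omega,\eta)$ of $K$. Hence (f) applies at $e$, and $\Gamma^+$ is open in $\Gamma$.

*Step 3. The set $\Gamma^+$ is not empty.*

For $|\omega_i|\leqq r$ put $\alpha(\omega)=\min\{t:(t,\omega,0)\in F\}$. This is a convex function, considered in the interior of its domain, so it is continuous. Also $-D\leqq\alpha<0$. The point $(\alpha(\omega),\omega,0)$ is on the relative boundary of $F$, and so it is in $M$.

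By Step 1, $\eta-\epsilon\alpha(\omega)$ takes both signs on $\Gamma$, so it vanishes at some $e\in\Gamma$. For this $e$ the point $(\alpha(\omega),\omega,0)$ is feasible, and $f_{\rm eq}(e)>0$.

Steps 2 and 3 contradict the connectedness of $\Gamma$. This proves (2).

**Proof of the Lemma.** Note that $q$ is nondecreasing, and that $q(d-1)<q(d)$ for $d\geqq2k$. If $d<k$, no member of $V$ has a negative eigenvalue, so $V=\{0\}$. If $d<2k$, no member is indefinite, so the trace is one-to-one on $V$ and $\dim V\leqq1$.

For the induction we need a perturbation argument. Let $A$ be positive semidefinite, with kernel $W$ of dimension $m\geqq1$. Suppose that, for each $Q\in V$ and all small $t$, the least eigenvalue $\theta=O(t)$ of $A+tQ$ has multiplicity at least $m$. Relative to $W\oplus W^\perp$, write

$$A=\begin{bmatrix}0&0\\0&A'\end{bmatrix},\qquad Q=\begin{bmatrix}Q_W&B^T\\B&Q'\end{bmatrix}.$$

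The $m\times m$ Schur complement of $A+tQ-\theta I$ must vanish, that is,

$$tQ_W-\theta I=t^2B^T(A'+tQ'-\theta I)^{-1}B.$$

Call a multiple of the identity scalar. Dividing by $t$ or $t^2$ and letting $t\to0$, we find:

$$Q_W\text{ is scalar};\qquad\text{if }Q_W=0,\text{ then }B^T(A')^{-1}B\text{ is scalar}. \tag{3}$$

Fix a nonzero $w\in W$. By (3), $Q_W=0$ and $Bw=0$ together imply $B=0$. Hence the space $V(W)=\{Q\in V:QW=0\}$ satisfies

$$\dim V\leqq1+(d-m)+\dim V(W). \tag{4}$$

*The bound.* Let $d\geqq2k$ and $V\neq\{0\}$. Among the members whose least eigenvalue is negative, choose one, $Q_0$, for which this eigenvalue $\theta_0$ has the smallest multiplicity $m$. Then $m\geqq k$, and the argument above applies to $A=Q_0-\theta_0I$. The space $V(W)$, acting on $W^\perp$, inherits the hypothesis of the Lemma. By induction and (4),

$$\dim V\leqq1+(d-m)+q(d-m)\leqq q(d).$$

*Equality.* Suppose $d=pk\geqq2k$ and $\dim V=q(d)$. Then $m=k$, equality holds in (4), and $\dim V(W)=q(d-k)$. So $V$ has a member with $Q_W=I$, and the blocks $B$ of the members with $Q_W=0$ form a space of dimension $d-k$. Passing repeatedly from $V$ to $V(W)$, we see that it suffices to treat $p=2$ and $p=3$.

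Call a linear space of $k\times k$ matrices *conformal* if every member is a multiple of an orthogonal matrix. Its dimension is at most $k$, since a member is determined by its first column. For $p=2$, the matrices $(A')^{-1/2}B$ form a conformal space of dimension $k$. Hurwitz's theorem on the composition of quadratic forms [10] says that such a space exists only for $k\in\{1,2,4,8\}$.

Let $p=3$, so that $\dim V=3k+3$. The last space in the descent is spanned by a positive semidefinite matrix of rank $k$. Also, $V$ contains a positive definite matrix. To obtain it, go back up the descent, and at each stage add to a member with $Q_W=I$ a large multiple of a member of $V(W)$ that is positive definite on $W^\perp$.

Every member of $V$ has either no negative eigenvalue or at least $k$, and this property survives congruence. After a congruence we may thus assume $I\in V$. The least and the greatest eigenvalue of every member then have multiplicity at least $k$. Consequently (3) and (4) hold for every positive semidefinite $A\in V$ whose kernel has dimension $k$.

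The member of rank $k$ is now a multiple of an orthogonal projection $\Pi_3$. Apply (4) to $A=I-\Pi_3$. The resulting space $V(W)$ has dimension at least $k+2$, and it contains the identity of the $2k$-dimensional space $W^\perp$. A member that is not scalar on $W^\perp$ has exactly two eigenvalues there, each of multiplicity $k$. Its two spectral projections $\Pi_1,\Pi_2$ therefore lie in $V$.

Write the members of $V$ in $k\times k$ blocks $Q_{ij}$ according to $\Pi_1,\Pi_2,\Pi_3$. By (3), the diagonal blocks are scalar, so the members with zero diagonal blocks form a space of dimension $3k$. For these, (3) with $A=\Pi_2+s\Pi_3$ shows that $Q_{12}Q_{12}^T+s^{-1}Q_{13}Q_{13}^T$ is scalar for all $s>0$. By this and symmetry, the space $\mathcal C_{ij}$ of all $(i,j)$ blocks is conformal for $i<j$. Counting dimensions, each $\mathcal C_{ij}$ has dimension $k$, and the three blocks can be prescribed independently.

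For $C\in\mathcal C_{23}$ and small $s$, we may now use (3) with

$$A'=\begin{bmatrix}I&sC\\sC^T&I\end{bmatrix}.$$

The term of first order in $s$ shows that $Q_{12}CQ_{13}^T+Q_{13}C^TQ_{12}^T$ is scalar. So $Q_{12}C$ and $\mathcal C_{13}$ together span a conformal space, which forces $Q_{12}C\in\mathcal C_{13}$.

Fix orthogonal matrices $O_1\in\mathcal C_{12}$ and $O_2\in\mathcal C_{23}$. Comparing dimensions gives

$$O_1^{-1}\mathcal C_{12}=\mathcal C_{23}O_2^{-1}=O_1^{-1}\mathcal C_{13}O_2^{-1}.$$

This $k$-dimensional space contains $I$, is closed under multiplication, and has no singular member except $0$. It is an associative real division algebra, so $k\in\{1,2,4\}$ by the theorem of Frobenius [10].

**Proof of Theorem 3.** By compactness, finitely many members of $H$ supply the local coordinates for an open cover of $X$. They separate any two points that lie in one set of the cover. The remaining pairs form a compact set, and finitely many more members separate them. So every finite subset of $H$ lies in a finite-dimensional subclass that is smooth in $n$ variables, and we may assume that $N=N(H)$ is finite.

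Using a basis $\Phi$ modulo constants, identify $X$ with $M\subset E^N$. Then $H$ consists of the affine functions, and $M$ lies in no hyperplane.

*Step 1. Choice of a point.* Let $\sigma(\lambda)=\max_{x\in M}\lambda\cdot x$. By Alexandrov's theorem (reference 21, Theorem 13.51), there are $\lambda_0$, $x_0$, and a symmetric positive semidefinite matrix $G$ such that

$$\sigma(\lambda_0+u)=\sigma(\lambda_0)+x_0\cdot u+\tfrac12u\cdot Gu+o(|u|^2),$$

and such that all subgradients of $\sigma$ at $\lambda_0+u$ equal $x_0+Gu+o(|u|)$. In particular, $x_0$ is the only maximizer of $\lambda_0\cdot x$ on $M$. Translate so that $x_0=0$. Let $U$ be the range of $G$, and define a positive definite quadratic form $J$ on $U$ by $J(Gu)=\tfrac12u\cdot Gu$. We shall use two facts.

(A) *If $x^j\in M\setminus\{0\}$, $x^j\to0$, $x^j/|x^j|\to v$, and $\limsup(-\lambda_0\cdot x^j)/|x^j|^2\leqq c<\infty$, then $v\in U$ and $J(v)\leqq c$.*

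Indeed, divide the inequality $(\lambda_0+|x^j|u)\cdot x^j\leqq\sigma(\lambda_0+|x^j|u)$ by $|x^j|^2$. In the limit, $u\cdot v-\tfrac12u\cdot Gu\leqq c$ for all $u$. The supremum of the left side is $J(v)$ if $v\in U$, and is infinite otherwise.

(B) *For each $v\in U$ there are points $x(t)\in M$ with $x(t)=tv+o(t)$ and $\lambda_0\cdot x(t)=-t^2J(v)+o(t^2)$ as $t\downarrow0$.*

Indeed, if $v=Gu$, let $x(t)$ maximize $(\lambda_0+tu)\cdot x$, and use $\lambda_0\cdot x(t)=\sigma(\lambda_0+tu)-tu\cdot x(t)$.

Near $0$ on $M$, express each of the $N$ coordinates as a $C^2$ function of $n$ affine functions. Let $Y$ be the space of $\mu\in E^N$ for which the corresponding combination of these $C^2$ functions has zero gradient at the point in question. Then $\dim Y\geqq N-n$. By Taylor's formula there are quadratic forms $Q_\mu$ on $E^N$, linear in $\mu\in Y$, such that

$$\mu\cdot x=-Q_\mu(x)+o(|x|^2)\qquad(x\in M,\ x\to0).$$

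By (B), $Y$ is orthogonal to $U$. Hence $d=\dim U\leqq n$.

*Step 2. Let $\mu\in Y$, and let $w:E^N\to E^j$ be linear, with $0\leqq j<k$. If $J+Q_\mu$ is positive definite on $U\cap\ker w$, then $0$ maximizes $(\lambda_0+\mu)\cdot x$ on $M'=M\cap\ker w$.*

The forms $J+sQ_\mu$, $0\leqq s\leqq1$, are all positive definite on $U\cap\ker w$. It follows that there is a $\rho>0$ such that

$$(\lambda_0+s\mu)\cdot x<0\qquad(0\leqq s\leqq1,\ x\in M',\ 0<|x|\leqq\rho).$$

Otherwise (A), applied to a subsequence of counterexamples, would give an $s$ and a unit vector $v\in U\cap\ker w$ with $J(v)\leqq-sQ_\mu(v)$.

If $M'$ has no point with $|x|\geqq\rho$, we are done. If it has, let $\gamma(s)$ be the maximum of $(\lambda_0+s\mu)\cdot x$ over such points. Then $\gamma$ is continuous and $\gamma(0)<0$.

Suppose $\gamma(s)=0$ for some $s\in[0,1]$. On the set of maximizers of $(\lambda_0+s\mu)\cdot x$ over $M'$, the function $\lambda_0\cdot x$ then takes the value $0$ and some value at most $\gamma(0)$, but no value strictly between $\gamma(0)$ and $0$. On the other hand, the program

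$$\text{Maximize }(\lambda_0+s\mu)\cdot x:\quad w(x)=0,\quad\lambda_0\cdot x=e$$

has at most $k$ equations. Its value is concave in $e$ by Theorem 1, so the maximizing values of $e$ form an interval. This is a contradiction. Hence $\gamma(1)<0$, which proves Step 2.

*Step 3. The forms $Q_\mu$, restricted to $U$, make up a space $V$ of dimension at least $N-n$.*

Suppose $Q_\mu$ vanishes on $U$. Step 2 with $j=0$ gives $(\lambda_0+s\mu)\cdot x\leqq0$ on $M$ for all real $s$. So $\mu\cdot x=0$ on $M$, and $\mu=0$.

*Step 4. In a basis of $U$ that is orthonormal for $J$, the space $V$ satisfies the hypothesis of the Lemma.*

Suppose the least eigenvalue of $Q_\mu$ is negative and has multiplicity $j<k$. After multiplying $\mu$ by a suitable positive number, $J+Q_\mu$ has $j$ negative and $d-j$ positive eigenvalues. Choose a linear map $w:E^N\to E^j$ for which $U\cap\ker w$ is the span of the eigenvectors with positive eigenvalues. Then $w(U)=E^j$.

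Consider the program of maximizing $(\lambda_0+\mu)\cdot x$ subject to $w(x)=e$. Its value is concave by Theorem 1, and is $0$ at $e=0$ by Step 2. By (B), no nonzero linear function on $E^j$ is nonpositive on $w(M)$, so $0$ is interior to $w(K)$. Hence the value has a supergradient $y$ at $0$:

$$(\lambda_0+\mu)\cdot x\leqq y\cdot w(x)\qquad(x\in M).$$

Insert the points $x(t)$ of (B). The left side is $-t^2(J+Q_\mu)(v)+o(t^2)$. The terms of order $t$ give $y\cdot w(v)\geqq0$ for all $v\in U$, so $y=0$. The terms of order $t^2$ then show that $J+Q_\mu$ is positive semidefinite, a contradiction.

The Lemma now gives

$$N-n\leqq\dim V\leqq q(d)\leqq q(n). \tag{5}$$

From the definition of $q$,

$$n+q(n)=n+1+\sum_{i=1}^{p-1}(n+1-ik)=p(n+1)-\frac{kp(p-1)}2.$$

As a function of a real variable $p\in[0,n/k]$, the last expression is strictly increasing, and its value at $p=n/k$ is $n(n+k+2)/2k$.

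**Proof of Theorem 4.** *Necessity.* By the last sentence of the preceding proof, $k$ divides $n$, and equality holds throughout (5). If $n\neq k$, then $n\geqq2k$, and so $d=n$. The Lemma gives case (2) or case (3).

*Sufficiency.* We use the following facts about a simple Euclidean Jordan algebra of rank $p+1$ and Peirce constant $k$ (*see* FARAUT AND KORÁNYI [12], Chapters III–V). Such an algebra exists for $p=1$ and every $k$, for $k\in\{1,2,4\}$ and every $p$, and for $p=2$, $k=8$. Its primitive idempotents form a compact smooth submanifold $M$ of dimension $n=pk$. They are the extreme points of the set $K$ of nonnegative elements of trace one. Each nonempty face of $K$ is the corresponding set in a subalgebra of some rank $j$, and has dimension $j-1+kj(j-1)/2$. (For $k=1,2,4$ these are the familiar facts about positive semidefinite Hermitian matrices.)

Thus a face of dimension at most $k$ is a point of $M$. By Theorem 1(e), the affine functions on $M$ are stable of order $k$. They are smooth in $n$ variables, and their size is $\dim K=p+kp(p+1)/2=n(n+k+2)/2k$.

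**Proof of Theorem 5.** (a) Suppose $\Phi_0\in H^{n+2}$ is linearly independent modulo constants. There is a $\gamma>0$ such that $\max u\cdot\Phi_0-\min u\cdot\Phi_0\geqq\gamma$ for all unit vectors $u\in E^{n+2}$. Choose $\delta>0$ so that $|x-x'|<\delta$ implies $|\Phi_0(x)-\Phi_0(x')|<\gamma/2$.

By the Stone–Weierstrass theorem, we can extend $\Phi_0$ to a list $\Phi\in H^N$ and find a polynomial map $\varphi:E^N\to E^n$ with $|\varphi(\Phi(x))-x|<\delta/2$ on $X$. Let $K(\lambda)$ be the face of $K$ on which the inner product with $\lambda$ is greatest. Let $\pi$ be the nearest-point map onto $K$, and put $Z=\{\lambda:\dim K(\lambda)>k\}$.

The Lipschitz map $v\mapsto v-\pi(v)$ sends all of $K(\lambda)+\lambda$ to $\lambda$. If $\lambda\in Z$, the set $K(\lambda)+\lambda$ meets one of the countably many flats on which some $k+1$ coordinates have given rational values. Hence $Z$ is empty or is covered by countably many Lipschitz images of $E^{N-k-1}$.

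Consider pairs $(c,A)$, where $c\in E^N$ and $A$ is an $N\times(n+2)$ matrix. Call a pair *bad* if both $c+Au$ and $c-Au$ lie in $Z$ for some unit vector $u$. If $u_i\neq0$, such a pair is a smooth function of $u$, these two points of $Z$, and the columns of $A$ other than the $i$th. The number of parameters is

$$(n+1)+2(N-k-1)+N(n+1)=N(n+3)+n-2k-1<N(n+3).$$

So the bad pairs have measure zero. Choose a pair that is not bad, with $c$ near $0$ and $A$ near the inclusion of the first $n+2$ coordinates, such that

$$|(c+Au)\cdot\Phi(x)-u\cdot\Phi_0(x)|\leqq\gamma/8\qquad(x\in X,\ |u|=1). \tag{6}$$

For $s>0$ put $v_s(u)=\pi[s(c+Au)]$. The map $u\mapsto(\varphi(v_s(u)),\,{\rm dist}(v_s(u),M))$ sends the unit sphere of $E^{n+2}$ continuously into $E^{n+1}$. By the Borsuk–Ulam theorem, it takes equal values at two antipodal points. Letting $s\to\infty$ along a subsequence, we obtain a unit vector $u$ and points $v^\pm\in K(c\pm Au)$ with

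$$\varphi(v^+)=\varphi(v^-),\qquad{\rm dist}(v^+,M)={\rm dist}(v^-,M).$$

One of the two faces has dimension at most $k$, and so it lies in $M$ by Theorem 1(e). Both distances are therefore zero, and $v^\pm=\Phi(x^\pm)$ with $|x^+-x^-|<\delta$. By (6), $x^\pm$ maximizes $\pm u\cdot\Phi_0$ to within $\gamma/4$. Hence $u\cdot[\Phi_0(x^+)-\Phi_0(x^-)]\geqq\gamma/2$, which contradicts the choice of $\delta$.

(b) Choose $N+1$ points of $E^n$, any $n+1$ of which are affinely independent, and let $X$ be their convex hull. Let $A$ be the affine map that sends the vertices of a simplex $\Delta\subset E^N$ to these points. Let $\Sigma$ be the union of the faces of $\Delta$ of dimension at most $k$. Two such faces involve at most $2k+2\leqq n+1$ vertices, so $A$ is one-to-one on $\Sigma$.

Extend the inverse map $A(\Sigma)\to\Sigma$ to a continuous map $\psi:X\to E^N$. Let $\Phi(x)$ be the point of $\Delta\cap A^{-1}(x)$ nearest to $\psi(x)$. These polytopes depend continuously on $x\in X$, by the error bound of HOFFMAN [16], so $\Phi$ is continuous. Moreover, $A\Phi(x)=x$ and $\Sigma\subset\Phi(X)\subset\Delta$. The class spanned by $\Phi$ and the constants thus has size $N$, contains the coordinates, and satisfies Theorem 1(e).

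**Proof of Corollary 5.1.** Suppose $H$ has a member that is not affine. Then $N(H)\geqq n+1>k$. By Theorem 2, $H$ is stable of order $k$, and Theorem 5(a) gives $N(H)=n+1$. If $k=n$, apply Theorem 1(c) with $h(x)=x$. It shows that $X$ is convex and that both $f$ and $-f$ are concave for every $f\in H$, a contradiction.
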